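# Sharp Lower Bounds on the Correlation Coefficient of the Age of Information in Source-Blind Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how negatively correlated ages of information (AoIs) can be when Poisson sources share a system that treats packets without regard to their source. For two sources, the known minimum correlation coefficient is $-1/6$ in the M/M/1/1 pushout server, and about $-0.291$ with a general common service distribution. We consider all stationary systems that ignore the source and have finite AoI variances, with arbitrary buffers, servers and routing. For two sources of equal rate, the infimum is exactly $2-2\sqrt2\approx-0.828$. It is exactly $1-\sqrt3\approx-0.732$ if packets are delivered in order. For $K$ sources of equal rate, the first constant becomes $2-2\sqrt{K/(K-1)}$. These values are approached by one exponential server of any given rate that may buffer packets, drop them and idle. For two sources with rate ratio $\varepsilon\le1$, the infimum is $-1+\Theta(\varepsilon^{2/3})$.

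**Index Terms:** Age of information, multiple sources, correlation coefficient, source-agnostic disciplines, rate conservation.

## I. Introduction

A monitoring application often follows several processes through one shared network. The freshness of each process is measured by its age of information (AoI) [1], the time elapsed since the generation of the newest update received from it. Because the sources share resources, their AoIs are dependent. Negative correlation means that one source tends to be fresh when another is stale, which reduces the fluctuation of the total AoI.

Early work on multi-source queues treated each AoI separately; see Yates and Kaul [2] and Najm and Telatar [3]. Jiang, Tokuyama, Wada and Yajima [4] computed the correlation coefficient $\rho$ of two AoIs in the M/M/1/1 pushout server. It is always negative, and its minimum, $-1/6$, occurs at equal arrival rates. Jiang and Miyoshi [5] extended the analysis to M/G/1/1 pushout servers. With a common service distribution, the minimum is $-1/(2(e-1))\approx-0.291$, attained with deterministic service and equal rates. Abd-Elmagid and Dhillon [6] developed a method for the joint moments of AoIs in Markovian networks, and obtained $\rho$ for three bufferless disciplines.

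These works evaluate $\rho$ for a specified system. We ask how far $\rho$ can be lowered when the system itself is free. We keep one feature of the model in [4], which drives the computation there: the treatment of a packet does not depend on its source. Some such restriction is needed, since a system that can store packets and sort them by source can bring $\rho$ arbitrarily close to $-1$ (Section V). To our knowledge, no nontrivial bound covering all systems that ignore the source has been published.

We obtain three results for stationary systems with Poisson sources and finite AoI variances.

1. Suppose that the $K$ sources have equal rates and that the system ignores the source. Then the infimum of $\rho$ is $2-2\sqrt{K/(K-1)}$. For $K=2$ and in-order delivery, it is $1-\sqrt3$.
2. With equal rates, suppose that the system may learn the source of each packet upon delivering it, and so may react to the current AoIs. The variance of the total AoI is still at least $(\sqrt K-\sqrt{K-1})^2$ times the sum of the individual variances. Under in-order delivery, the factor is $K-\sqrt{K^2-1}$. Both factors are sharp in this class for every $K\ge2$.
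3. For two sources with rate ratio $\varepsilon\le1$, the infimum of $1+\rho$ is of order $\varepsilon^{2/3}$ in both classes.

Our proofs use the rate conservation law [7], [8]. Applying a balance equation to test functions of the AoIs is familiar from [2] and [6], and certifying a bound with a potential function is standard in average-cost control. The new ingredients are an explicit piecewise cubic potential and the disciplines for which it is tight.

Section II defines the classes of systems. Section III derives a variance inequality, which Section IV turns into lower bounds. Section V constructs matching disciplines, Section VI gives numerical values, and Section VII concludes.

## II. System Model

There are $K\ge2$ independent Poisson sources with rates $\lambda_1,\dots,\lambda_K>0$. Put $\lambda=\sum_k\lambda_k$ and $p_k=\lambda_k/\lambda$. Let $\cdots<\alpha_0\le0<\alpha_1<\cdots$ be the generation times of all packets, and let $C_n$ be the source, or *label*, of packet $n$. The labels are i.i.d. with law $(p_k)$ and are independent of the generation times.

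A *system* assigns to packet $n$ a delivery time $\beta_n\in[\alpha_n,\infty]$, where $\beta_n=\infty$ means that the packet is lost. Finite delivery times are distinct. The AoI of source $k$ is
$$
A_k(t)=t-\sup\{\alpha_n: C_n=k,\ \beta_n\le t\}.
$$
We write $A(t)$ for the vector of AoIs and $A_k=A_k(0)$. We always assume that the marked point process $\{(\alpha_n;C_n,\beta_n-\alpha_n)\}$ is stationary and that $\mathsf E[A_k^2]<\infty$ for all $k$. Ergodicity is not required.

Deliveries have intensity at most $\lambda$, so $A_k(t)$ has slope one between locally finitely many downward jumps. In particular, $\operatorname{Var}A_k>0$.

We call a system

- **oblivious** if the sequence $(C_n)$ is independent of the sequence $((\alpha_n,\beta_n))$;
- **blind** if, for each $n$, the label $C_n$ is independent of $(\alpha_n,\beta_n,A(\beta_n-))$, where $A(\infty-):=0$;
- **in-order** if the delivered packets are delivered in their order of generation.

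Every oblivious system is blind, since $A(\beta_n-)$ is determined by the generation times, the delivery times and the labels other than $C_n$. A blind system may also use the labels of packets that it has already delivered.

With a common service distribution, pushout servers, blocking servers, FCFS single-server queues and tandems of these are oblivious and in-order. LCFS queues, processor sharing, parallel servers and networks with label-independent routing are oblivious, but need not be in-order. Source-aware preemption and source-dependent service distributions are not covered.

Let $\rho$ be the correlation coefficient of $A_1$ and $A_2$, and define
$$
\Gamma=\Gamma(A)=\frac{\operatorname{Var}\big(\sum_kA_k\big)}{\sum_k\operatorname{Var}A_k}.
$$
In an oblivious system with equal rates the AoIs are exchangeable, and hence
$$
\Gamma=1+(K-1)\rho. \tag{1}
$$

Our examples are *M/M/1 disciplines*. These use a finite buffer and one server with i.i.d. exponential service times of rate $\mu$. They may consult a clock, leave the server idle, and drop packets, including the one in service.

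## III. A Variance Inequality for the AoIs

For a delivered packet $n$, put
$$
X=A(\beta_n-),\qquad D=\beta_n-\alpha_n,\qquad U_k=(X_k-D)^+.
$$
If the packet has label $k$, its delivery changes the AoI vector from $X$ to $X-U_ke_k$, where $e_k$ is the $k$th unit vector. Let $\mathsf E^*[\cdot]$ denote the expected sum of a quantity over the deliveries in $(0,1]$. Applying blindness to each packet and summing over $n$ gives
$$
\mathsf E^*[h(X,D,C)]=\sum_kp_k\,\mathsf E^*[h(X,D,k)] \tag{2}
$$
for every measurable $h\ge0$.

**Lemma 1.** *Let $F\in C^1(\mathbb R^K)$ satisfy $|\nabla F(x)|\le c_0(1+|x|^2)$ for some $c_0$. In a blind system,*
$$
\mathsf E\Big[\sum_k\partial_kF(A)\Big]=\mathsf E^*\Big[\sum_kp_k\big\{F(X)-F(X-U_ke_k)\big\}\Big].
$$

This is a rate conservation law. Appendix A proves it under our second-moment assumption, which suffices even though $F$ may grow cubically.

We now define the potential. Fix weights $w_k\ge0$ with sum $W$, and a number $\kappa\in(0,W)$. Let $\varphi$ be one of the functions
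$$
\varphi_1(z)=(z^+)^2,\qquad \varphi_2(z)=z^2/2.
$$
Both are $C^1$ and satisfy $\varphi(z)+\varphi(-z)=z^2$. For $x\in\mathbb R^K$, put
$$
s(x)=\sum_kw_kx_k,\qquad Q(x)=s(x)^2-\kappa\sum_kw_kx_k^2,
$$
$$
G_k(x)=w_k\Big[(s(x)-\kappa x_k)^2-\kappa\sum_jw_j\varphi(x_j-x_k)\Big]. \tag{3}
$$

**Lemma 2.** *There is a function $F$ on $\mathbb R^K$ with $\partial_kF=G_k$ for all $k$. It satisfies*
$$
\sum_k\partial_kF=(W-\kappa)Q. \tag{4}
$$
*Moreover, for $u\ge0$,*
$$
F(x)-F(x-ue_k)=w_k\Big[u\ell^2+\frac{(w_k-\kappa)^2u^3}{12}-\kappa\sum_{j\ne k}w_j\int_0^u\varphi(x_j-x_k+y)\,dy\Big], \tag{5}
$$
*where $\ell=s(x)-\kappa x_k-(w_k-\kappa)u/2$.*

*Proof.* For $j\ne k$ and $z=x_j-x_k$,
$$
\partial_jG_k-\partial_kG_j=\kappa w_jw_k\,[\,2z-\varphi'(z)+\varphi'(-z)\,]=0.
$$
Thus $(G_k)$ is a $C^1$ vector field on $\mathbb R^K$ with symmetric Jacobian, so it is a gradient.

Write $s=s(x)$ and $q=\sum_kw_kx_k^2$. Then
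$$
\sum_kw_k(s-\kappa x_k)^2=(W-2\kappa)s^2+\kappa^2q,
$$
$$
\sum_{j,k}w_jw_k\varphi(x_j-x_k)=\frac12\sum_{j,k}w_jw_k(x_j-x_k)^2=Wq-s^2.
$$
Subtracting $\kappa$ times the second identity from the first gives (4).

Finally, the left side of (5) equals $\int_0^uG_k(x-ye_k)\,dy$. The expression squared in (3) is affine in $y$, with slope $-(w_k-\kappa)$ and value $\ell$ at $y=u/2$. Its square therefore integrates to $u\ell^2+(w_k-\kappa)^2u^3/12$. The term $j=k$ in (3) vanishes because $\varphi(0)=0$. ∎

The next lemma reduces a variance bound to an inequality in $K$ real variables. For $u\in[0,\infty)^K$, define
$$
H(u)=\sum_kp_kw_k\Big[\frac{(w_k-\kappa)^2u_k^3}{12}-\kappa\sum_{j\ne k}w_j\int_0^{u_k}\varphi(u_j-y)\,dy\Big].
$$

**Lemma 3.** *Consider a blind system. Suppose either that $\varphi=\varphi_1$, or that $\varphi=\varphi_2$ and the system is in-order. If $H\ge0$ on $[0,\infty)^K$, then*
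$$
\operatorname{Var}\Big(\sum_kw_kA_k\Big)\ge\kappa\sum_kw_k\operatorname{Var}A_k.
$$

*Proof.* We first show that, at each delivery,
$$
\int_0^{U_k}\varphi(X_j-X_k+y)\,dy=\int_0^{U_k}\varphi(U_j-y)\,dy. \tag{6}
$$
We may assume $U_k>0$, so that $X_k=D+U_k$. Replacing $y$ by $U_k-y$ turns the left integrand into $\varphi(X_j-D-y)$. This proves (6) when $X_j\ge D$, which always holds in an in-order system. If $X_j<D$ and $\varphi=\varphi_1$, both sides are zero.

Let $\mathbf 1=(1,\dots,1)$, and choose $c$ with $\mathsf E[s(A-c\mathbf 1)]=0$. Apply Lemma 1 to $x\mapsto F(x-c\mathbf 1)$. Using (4)–(6) and discarding the nonnegative terms $u\ell^2$, we obtain
$$
(W-\kappa)\,\mathsf E[Q(A-c\mathbf 1)]\ge\mathsf E^*[H(U)]\ge0.
$$
Consequently,
$$
\operatorname{Var}s(A)\ge\kappa\sum_kw_k\mathsf E[(A_k-c)^2]\ge\kappa\sum_kw_k\operatorname{Var}A_k. \qquad ∎
$$

## IV. Correlation Coefficient

Define
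$$
\kappa_K=\big(\sqrt K-\sqrt{K-1}\big)^2,\qquad \kappa_K'=K-\sqrt{K^2-1}.
$$
Both numbers lie in $(0,1)$, and they satisfy
$$
(1-\kappa_K)^2=4(K-1)\kappa_K,\qquad (1-\kappa_K')^2=2(K-1)\kappa_K'. \tag{7}
$$

**Theorem 1.** *Let $\lambda_1=\dots=\lambda_K$.*

*(i) Every blind system satisfies $\Gamma\ge\kappa_K$.*

*(ii) Every blind in-order system satisfies $\Gamma\ge\kappa_K'$.*

*Proof.* We apply Lemma 3 with all $w_k=1$.

For (i), take $\varphi=\varphi_1$ and $\kappa=\kappa_K$. Since $\int_0^{u_k}\varphi_1(u_j-y)\,dy\le u_j^3/3$, equation (7) gives
$$
K\,H(u)\ge\frac{(1-\kappa)^2-4(K-1)\kappa}{12}\sum_ku_k^3=0.
$$

For (ii), take $\varphi=\varphi_2$ and $\kappa=\kappa_K'$. Now
$$
\int_0^{u_k}\varphi_2(u_j-y)\,dy=\frac{u_j^3-(u_j-u_k)^3}{6}.
$$
The terms $(u_j-u_k)^3$ cancel in the sum over ordered pairs. Hence
$$
K\,H(u)=\frac{(1-\kappa)^2-2(K-1)\kappa}{12}\sum_ku_k^3=0. \qquad ∎
$$

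For unequal rates, we choose weights that standardize the two AoIs.

**Theorem 2.** *If $\varepsilon=\lambda_1/\lambda_2\le1$, then every blind system satisfies*
$$
\rho\ge-1+\frac{\varepsilon^{2/3}}{18}.
$$

*Proof.* Let $\sigma_k$ be the standard deviation of $A_k$. Take $\varphi=\varphi_1$, $w_k=0$ for $k\ge3$, and
$$
w_1=\frac{\sigma_2}{\sigma_1+\sigma_2},\qquad w_2=\frac{\sigma_1}{\sigma_1+\sigma_2},\qquad \kappa=\frac{\varepsilon^{2/3}w_1w_2}{9}.
$$
Then $w_k-\kappa\ge8w_k/9$ for $k=1,2$. Also $\int_0^{u_k}\varphi_1(u_j-y)\,dy\le u_ku_j^2$. With $a=\varepsilon^{1/3}w_1u_1$ and $b=w_2u_2$, these estimates give
$$
\frac{H(u)}{p_2}\ge\frac{16}{243}(a^3+b^3)-\frac19\big(w_1\varepsilon^{4/3}ab^2+w_2a^2b\big).
$$
By the arithmetic–geometric mean inequality, each of $a^2b$ and $ab^2$ is at most $2^{2/3}(a^3+b^3)/3$. Since $w_1+w_2=1$,
$$
\frac{H(u)}{p_2}\ge\frac{16-9\cdot2^{2/3}}{243}(a^3+b^3)\ge0.
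$$
Put $\sigma=w_1\sigma_1=w_2\sigma_2$. Lemma 3 yields
$$
2(1+\rho)\sigma^2\ge\kappa\sigma^2\Big(\frac1{w_1}+\frac1{w_2}\Big)=\frac{\varepsilon^{2/3}\sigma^2}{9}. \qquad ∎
$$

## V. Extremal Disciplines

The disciplines below have long periods. On the scale of a period, arrivals are dense and service times are negligible. We first describe a family of limits of this kind.

A *plan* has two components:

- a continuous, 1-periodic function $y>0$ such that $t-y(t)$ is nondecreasing;
- a set of pairs $(s_i,t_i)$ with $s_i<t_i$, invariant under translation by $(1,1)$, with finitely many pairs per period.

The function describes a dense *bulk stream*, whose packets have age $y(t)$ when delivered at time $t$. Each pair describes one *express packet*, generated at $s_i$ and delivered at $t_i$. Give the express packets i.i.d. labels $L_i$ with law $(p_k)$. The AoIs of the plan are
$$
B_k(t)=\min\big(\{y(t)\}\cup\{t-s_i:t_i\le t,\ L_i=k\}\big).
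$$
Let $\theta$ be uniform on an interval of length one, independently of the labels. By periodicity, the law of $B(\theta)$ does not depend on the interval.

**Lemma 4.** *Fix a plan and rates $\lambda_1,\dots,\lambda_K,\mu>0$. There are oblivious M/M/1 disciplines with AoI vectors $A^{(N)}$, and constants $T_N>0$, such that the mean vector and covariance matrix of $A^{(N)}/T_N$ converge to those of $B(\theta)$.*

The proof is in Appendix B.

**Theorem 3.** *Fix $\lambda_1=\dots=\lambda_K>0$ and $\mu>0$.*

*(i) There are oblivious M/M/1 disciplines for which $\Gamma\to\kappa_K$.*

*(ii) There are blind in-order M/M/1 disciplines for which $\Gamma\to\kappa_K'$. When $K=2$, they are oblivious.*

*Proof.* Take all $w_k=1$. If $Z$ is a bounded exchangeable vector with nonconstant coordinates of mean $m$, then
$$
\mathsf E[Q(Z)]=\operatorname{Var}\Big(\sum_kZ_k\Big)-\kappa\sum_k\operatorname{Var}Z_k+K(K-\kappa)m^2.
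$$
Thus $\mathsf E[Q(Z)]=0$ implies $\Gamma(Z)\le\kappa$. The ratio $\Gamma$ is unchanged by translation and common rescaling. In view of Theorem 1, it suffices to find such a $Z$ with $\mathsf E[Q(Z)]=0$ whose covariance matrix is a limit of rescaled AoI covariance matrices.

*(i)* Take $\varphi=\varphi_1$ and $\kappa=\kappa_K$. Put
$$
b=\frac{1-\kappa}{2(K-\kappa)},\qquad t_*=-1+\frac1{K-\kappa},
$$
so that $b-1<t_*<0<b$. Define
$$
g(t)=\begin{cases}
t+1,& b-1\le t\le t_*,\\[2pt]
-t/(K-1-\kappa),& t_*\le t\le0,\\[2pt]
t,& 0\le t\le b.
\end{cases}
$$
This function is continuous and nonnegative, has slopes at most one, and satisfies $t\le g(t)\le t+1$. Since $g(b-1)=g(b)=b$, it has a continuous 1-periodic extension.

Use the plan with $y=1+g$ and $(s_i,t_i)=(i-1,\,i+b-1)$ for $i\in\mathbb Z$. In each period, one express packet overtakes the bulk stream. The bulk stream waits, catches up with it, and waits again.

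For $t\in[b-1,b)$, the vector $B(t)-\mathbf 1$ is a uniformly random permutation of
$$
x(t)=(t,g(t),\dots,g(t)).
$$
On the first and third intervals, all coordinates of $x(t)$ have slope one. On the middle interval, $G_k(x(t))=0$ for $k\ge2$. Indeed, $x_k$ is a largest coordinate there, and $s(x)-\kappa x_k=t+(K-1-\kappa)g(t)=0$. Therefore, on all three intervals,
$$
\frac{d}{dt}F(x(t))=\sum_kG_k(x(t))=(K-\kappa)Q(x(t)).
$$
The endpoints of the path are $x(b)=b\mathbf 1$ and $x(b-1)=b\mathbf 1-e_1$. Apply (5) with $x=b\mathbf 1$ and $u=1$. Then $\ell=(K-\kappa)b-(1-\kappa)/2=0$, and so
$$
(K-\kappa)\int_{b-1}^{b}Q(x(t))\,dt=\frac{(1-\kappa)^2}{12}-\frac{(K-1)\kappa}{3}=0.
$$
Thus $Z=B(\theta)-\mathbf 1$ has $\mathsf E[Q(Z)]=0$, and Lemma 4 completes the proof of (i).

*(ii)* Take $\varphi=\varphi_2$ and $\kappa=\kappa_K'$. Put
$$
\tau_j=-\frac{K-j+(1-\kappa)/2}{K-\kappa},\qquad j=1,\dots,K.
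$$
Because $\kappa<1$, we have $-1<\tau_1<\dots<\tau_K<\tau_1+1$.

Measure time in units of $T$, so that all rates are multiplied by $T$. For each integer $i$, let *batch $i$* consist of the first $N$ packets generated in $(i-1,\,i-1+1/N)$, or all of them if there are fewer. Drop all other packets. Serve the batch in order of generation during the windows
$$
(i+\tau_j,\ i+\tau_j+1/N),\qquad j=1,\dots,K.
$$
In window $j<K$, stop upon delivering a label not previously delivered from this batch. In window $K$, serve all remaining packets. Drop any packet still in service when a window closes, and any packets left after window $K$.

For large $N$, the windows are disjoint and follow the admission of their batch. An independent uniform shift of the schedule makes the system stationary. It is in-order. It is blind because a label is read only after its packet is delivered. For $K=2$, the first window simply serves the first packet, so no label is read and the system is oblivious.

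Call a batch *good* if it has $N$ packets, contains every label, and has total service requirement below $1/N$. Choose $T=T_N$ so large that a batch is good with probability tending to one. In a good batch, each window delivers exactly one new label, and the order of these labels is uniformly random.

For $t\in[\tau_1,\tau_1+1)$, define
$$
x_k(t)=t+\mathbf 1_{\{t<\tau_k\}},\qquad k=1,\dots,K.
$$
Fix such a $t$ other than the $\tau_j$. Batches $-1$ and $0$ are both good with probability tending to one. Hence, under the unshifted schedule, $A(t)-\mathbf 1$ converges in law to a uniformly random permutation of $x(t)$. Batches are good independently of one another, so the AoIs have geometric tails, uniformly in $t$ and large $N$. The stationary covariance matrices therefore converge to that of $Z$, a uniformly random permutation of $x(\theta)$ with $\theta$ uniform on $[\tau_1,\tau_1+1)$.

Extend $x$ periodically. At time $\tau_j$, only coordinate $j$ jumps, from $\tau_j+1$ to $\tau_j$. For this jump, formula (5) has $u=1$ and
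$$
\ell=(K-\kappa)\tau_j+K-j+(1-\kappa)/2=0.
$$
Every other coordinate equals $\tau_j$ or $\tau_j+1$, so each integral in (5) equals $1/6$. The decrease of $F$ at the jump is therefore
$$
\frac{(1-\kappa)^2}{12}-\frac{(K-1)\kappa}{6}=0.
$$
Thus $F(x(t))$ is continuous and periodic. Between jumps its derivative is $(K-\kappa)Q(x(t))$, by (4). Integrating over a period gives $\mathsf E[Q(Z)]=0$. ∎

When one source is much slower than the other, a thin sample of the packets consists almost entirely of packets from the faster source. An oblivious system can use this to control the two AoIs almost separately.

**Theorem 4.** *Let $K=2$, $\varepsilon=\lambda_1/\lambda_2\le1$ and $\mu>0$. Some oblivious M/M/1 discipline satisfies $\rho\le-1+4000\,\varepsilon^{2/3}$.*

*Proof.* Let $f(t)$ be the distance from $t$ to the nearest integer, and put $r=\lceil\varepsilon^{-1/3}\rceil$. Use the plan
$$
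y=1+f,\qquad t_i=i/r,\qquad s_i=t_i-1+f(t_i).
$$
The map $t\mapsto t-1+f(t)$ is nondecreasing and 2-Lipschitz. Hence, for $t_i\le t$,
$$
1-f(t)\le t-s_i\le1-f(t)+2(t-t_i). \tag{8}
$$
In particular, both AoIs lie in $[1-f(t),1+f(t)]$, an interval of length at most one.

If $t_i\le t-1$, then $t-s_i\ge2-f(t)\ge y(t)$. Thus $B_1(t)=1+f(t)$ unless one of the last $r$ express packets has label 1. It follows that
$$
\mathsf E[(B_1(t)-1-f(t))^2]\le rp_1\le2\varepsilon^{2/3}.
$$
The latest express packet with label 2 has $t-t_i\le M/r$, where $M$ is geometric on $\{1,2,\dots\}$ with parameter $p_2\ge1/2$. Since $\mathsf E[M^2]\le6$, (8) gives
$$
\mathsf E[(B_2(t)-1+f(t))^2]\le24/r^2\le24\varepsilon^{2/3}.
$$

The variable $f(\theta)$ has variance $1/48$. Each $B_k(\theta)$ is nonconstant, because $B_k(t)=1+f(t)$ with probability at least $(1-p_k)^r$. Let $\widehat B_k$ be the standardized version of $B_k(\theta)$. In any normed space,
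$$
\Big\|\frac{v}{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le\frac{2\|v-v'\|}{\|v'\|}.
$$
Apply this in $L^2$ to the centered versions of the pairs $(B_1(\theta),f(\theta))$ and $(B_2(\theta),-f(\theta))$. The correlation coefficient $\rho_B$ of the plan then satisfies
$$
\sqrt{2(1+\rho_B)}=\|\widehat B_1+\widehat B_2\|_2\le2\sqrt{48}\,(\sqrt2+\sqrt{24})\,\varepsilon^{1/3}.
$$
So $1+\rho_B<3900\,\varepsilon^{2/3}$, and Lemma 4 finishes the proof. ∎

Combining Theorems 1–4 with (1) gives the following.

**Corollary 1.** *Fix the arrival rates, and take infima over oblivious systems.*

*(i) For $K$ sources of equal rate, $\inf\rho=2-2\sqrt{K/(K-1)}$. For $K=2$, this is $2-2\sqrt2$.*

*(ii) For two sources of equal rate and in-order delivery, $\inf\rho=1-\sqrt3$.*

*(iii) For two sources with rate ratio $\varepsilon\le1$,*
$$
\varepsilon^{2/3}/18\le1+\inf\rho\le4000\,\varepsilon^{2/3}.
$$

*All three statements remain true if the systems are restricted to oblivious M/M/1 disciplines with any fixed service rate.*

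The constants in (iii) have not been optimized.

Blindness cannot be omitted from Theorems 1 and 2. Suppose that labels are visible on arrival, and let $f$ be as in the proof of Theorem 4. Run the construction of Appendix B with two bulk streams and no express packets. Let one stream admit only source 1 and have profile $1+f$, and let the other admit only source 2 and have profile $1-f$. The limiting AoIs are $1\pm f(\theta)$, whose correlation coefficient is $-1$.

## VI. Numerical Results

The table evaluates the constants for equal rates. Its last column is the bound that holds for arbitrary exchangeable random variables.

| $K$ | $\kappa_K$ | $\kappa_K'$ | $\inf\rho$, oblivious systems | $-1/(K-1)$ |
|---|---|---|---|---|
| 2 | 0.1716 | 0.2679 | −0.8284 | −1 |
| 3 | 0.1010 | 0.1716 | −0.4495 | −0.5 |
| 5 | 0.0557 | 0.1010 | −0.2361 | −0.25 |
| 10 | 0.0263 | 0.0501 | −0.1082 | −0.1111 |

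As $K\to\infty$, we have $\kappa_K\sim1/(4K)$ and $\kappa_K'\sim1/(2K)$. Among blind systems, forbidding overtaking thus asymptotically doubles the smallest variance ratio.

The two-source limits in Theorem 3 can also be checked by direct integration, without the potential. Put $S=Z_1+Z_2$ and $\Delta=Z_1-Z_2$. Both have mean zero, and the limiting correlation coefficient is $(\mathsf E[S^2]-\mathsf E[\Delta^2])/(\mathsf E[S^2]+\mathsf E[\Delta^2])$.

| Construction | $\mathsf E[S^2]$ | $\mathsf E[\Delta^2]$ | Correlation coefficient |
|---|---|---|---|
| Theorem 3(i) | 0.04423 | 0.47140 | −0.828 |
| Theorem 3(ii) | 0.08932 | 0.57735 | −0.732 |

## VII. Conclusion

For two Poisson sources of equal rate, the value $-1/6$ of [4] can be lowered arbitrarily close to $2-2\sqrt2$. This needs only a buffer and a different discipline, with the same server and no knowledge of the labels. No stationary oblivious network with finite AoI variances goes below this value. Under in-order delivery, the limit is $1-\sqrt3$. For unequal rates, the distance of the unrestricted limit from $-1$ scales as the two-thirds power of the rate ratio.

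Our extremal disciplines idle and drop packets, and at fixed rates their mean AoIs diverge along the approximating sequence. We have not determined the infimum under a constraint on the mean AoI, or for lossless work-conserving queues. We also leave open the infimum for oblivious in-order systems with $K\ge3$, since Theorem 3(ii) then uses the labels of delivered packets.

## Appendix A: Proof of Lemma 1

On each sample path,
$$
F(A(1))-F(A(0))=\int_0^1\sum_k\partial_kF(A(t))\,dt-\sum\big\{F(X)-F(X-U_Ce_C)\big\}, \tag{9}
$$
where the last sum is over the deliveries in $(0,1]$.

We first apply (9) to the bounded, nondecreasing function
$$
x\mapsto\int_0^{x_k}(1+y^2)(1-|y|/N)^+\,dy.
$$
The left side has mean zero by stationarity, and the summands are nonnegative. Take expectations, use (2), and let $N\to\infty$. Monotone convergence gives
$$
p_k\,\mathsf E^*\Big[\int_{X_k-U_k}^{X_k}(1+y^2)\,dy\Big]=1+\mathsf E[A_k^2]<\infty.
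$$
Since $0\le U_k\le X_k$, the integral is at least $U_k(1+X_k^2/3)$. Also, $X_j>X_k$ implies $U_j\ge U_k$, so that $U_kX_j^2\le U_kX_k^2+U_jX_j^2$ for all $j$ and $k$. Therefore
$$
\mathsf E^*[U_k(1+|X|^2)]<\infty\qquad\text{for every }k.
$$

Now let $F$ be as in the lemma. Then $|F(X)-F(X-U_ke_k)|\le c_0U_k(1+|X|^2)$, so both terms on the right of (9) are integrable. The left side is thus an integrable difference of two identically distributed random variables. Such a difference has mean zero: clip both variables to $[-N,N]$, note that clipping does not increase their distance, and apply dominated convergence. Taking expectations in (9) and using (2) proves the lemma. ∎

## Appendix B: Proof of Lemma 4

*The discipline.* Measure time in units of $T$. Call each pair $(s_i,t_i)$ an *express job*, and add a *bulk job* $(t-y(t),t)$ for each $t\in N^{-1}\mathbb Z$. Take $N\ge2$ so large that $t-s>1/N$ for every job $(s,t)$.

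Give each job an admission window inside $(s,s+1/N)$ and a service window inside $(t,t+1/N)$, both of positive length. There are finitely many jobs per period. We can therefore choose the windows periodically, with all admission windows disjoint and all service windows disjoint.

A job stores the first packet generated in its admission window. Service of this packet begins when the service window opens, and the packet is dropped if it is unfinished when the window closes. All other packets are dropped on arrival. A finite buffer suffices, and no label is read.

Jobs succeed in delivering a packet independently of one another and of the labels. Choose $T=T_N$ so that every job succeeds with probability at least $1-1/N$. Let $\widetilde A(t)$ be the resulting AoI vector, in units of $T_N$. An independent uniform shift of the schedule gives a stationary oblivious system in which $A^{(N)}/T_N$ has the law of $\widetilde A(\theta)$.

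*Convergence.* Couple the labels of the express jobs with the $L_i$, and fix $t\notin\{t_i\}$. Let $Y_k$ be the age at time $t$ of the freshest delivered bulk packet with label $k$. Since $t'\mapsto t'-y(t')$ is nondecreasing, $Y_k\ge y(t)-1/N$.

With probability tending to one, some bulk job with nominal delivery time in $[t-N^{-1/2},\,t-1/N]$ succeeds with label $k$. On this event,
$$
Y_k\le N^{-1/2}+\max_{|t'-t|\le N^{-1/2}}y(t').
$$
By continuity of $y$, we conclude that $Y_k\to y(t)$ in probability.

Consequently, only the finitely many express jobs with $t_i<t$ and $t-s_i\le1+\max y$ affect the limit. With probability tending to one, all of them are delivered by time $t$, with generation times within $1/N$ of the $s_i$. Hence $\widetilde A(t)\to B(t)$ in probability.

*Moments.* For an integer $j\ge0$, at least $j$ bulk jobs have nominal delivery times in $[t-1-j,\,t-1]$. Each independently delivers label $k$ with probability at least $p_k/2$. Thus
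$$
\mathsf P\big(\widetilde A_k(t)>j+1+\max y\big)\le(1-p_k/2)^j,
$$
uniformly in $t$ and $N$. The variables $|\widetilde A(\theta)|^2$ are therefore uniformly integrable, and the means and covariances converge. ∎
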